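# Bayesian Estimation with Latent Variables Under Informative Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo posterior of Savitsky and Toth raises the likelihood of each sampled unit to its sampling weight. When that likelihood is an integral over a latent variable, their sampler raises the integrand to the weight instead. We determine when this exchange is valid. First, a unit-by-unit weighting rule that is consistent under all Poisson designs must reproduce the pseudo posterior exactly in finite samples. Second, suppose the latent variable is Gaussian and the likelihood is not Gaussian in it. Then every augmentation that keeps a Gaussian full conditional for the coefficients, with a precision that has all exponential moments, is inconsistent under some design at almost every parameter value. Third, this tail condition is sharp. We construct an exact augmentation for any real weight $w>0$ from a random number of unweighted copies of the latent variable. The mean number of copies is at most $\lceil w\rceil+(\lceil w\rceil-w)\chi^2$, where $\chi^2$ is the divergence of the conditional law of the latent variable from its prior. No scheme valid for all latent laws improves this bound. For the Poisson-lognormal model of Savitsky and Toth, the published sampler is inconsistent at every parameter value under generic two-weight designs, while ours is exact and uses a nearly linear number of latent variables.

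## 1 Introduction

Many Bayesian models for survey data attach a latent variable to each unit. It may express over-dispersion or membership of a class, or it may be there only to make the full conditional distributions conjugate. In each case the likelihood of a unit is an integral, $p_\theta(z)=\int p_\theta(z,\psi)\,d\psi$, which the analyst avoids by sampling $\psi$ together with $\theta$.

When inclusion probabilities are related to the response, Savitsky and Toth (2016) correct for the design by raising each likelihood contribution to a sampling weight, $w$. Their theory concerns $[\int p_\theta(z,\psi)\,d\psi]^w$. That expression is intractable in their application, so they run a Gibbs sampler in which the conditional likelihood and the prior of $\psi$ are both raised to $w$. The contribution of a unit to the target of this sampler is $\int p_\theta(z,\psi)^w\,d\psi$. We ask when the weight may be moved inside the integral, and what can be done when it may not.

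### 1.1 Examples

*Example 1:* Savitsky and Toth model hires and separations in the Job Openings and Labor Turnover Survey (JOLTS) as Poisson counts with a Gaussian log-mean for each establishment. We show in Section 4 that their sampler is inconsistent, even under designs that are unrelated to the data.

*Example 2:* Probit regression is usually fitted with the Gaussian latent responses of Albert and Chib (1993). Suppose half the population has some attribute, and those who have it are four times as likely to be sampled. The unweighted estimate of prevalence tends to $0.80$, and the pseudo posterior estimate to $0.50$. With the weight inside the integral, the limit is about $0.65$ (Section 4.1).

*Example 3:* In a finite mixture the latent variable is a class label. Theorem 3.2 shows that the weight can be moved only if the membership probabilities do not depend on the parameter.

*Example 4:* Clusters of a fixed size are sampled, every member is observed, and each cluster has a random effect. The "double weighting" of Savitsky and Williams (2022) then amounts to moving the cluster weight inside the integral. Theorem 3.3 shows that it fails for binary and count responses with Gaussian random effects.

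### 1.2 Review of Methods to Weight a Latent Variable Model

Large-sample results for the pseudo posterior appear in Savitsky and Toth (2016), Williams and Savitsky (2020) and Han and Wellner (2021). All of them place the weight on the marginal likelihood. Godambe and Thompson (1986) show that the weighted score is optimal among design-unbiased estimating functions. Our Theorem 3.1 is a uniqueness statement in the same spirit, derived from consistency alone.

The closest work is Savitsky and Williams (2022). They show that the weighted complete-data log-likelihood is design unbiased, and argue that consistency is retained because the random effects are integrated out after estimation. Our results show that the first property does not imply the second.

It is well known that *within-cluster* weights cause bias in multilevel models with small clusters (Pfeffermann et al. 1998; Rabe-Hesketh and Skrondal 2006). Those methods keep the cluster weight outside the integral, and that bias is absent from our setting.

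Miller and Dunson (2019) note that latent variables need not carry over to a power posterior. For an integer power one may replicate the latent variable (Doucet, Godsill and Robert 2002; Lele, Dennis and Lutscher 2007). Normalized weights, however, average to one, so they are all integers only when they are all equal. Real powers of a logistic likelihood admit the model-specific augmentation of Polson, Scott and Windle (2013). For exponentiated losses that must be estimated, Lu, Lee and Nicholls (2026) give a signed correction that is exact when the estimation error is Gaussian.

Our construction borrows three devices: replication, the slice variable (Neal 2003), and rejected proposals used as auxiliary data (Rao, Lin and Dunson 2016). Series in $1-p$ also underlie Bernoulli factories for powers (Mendo 2019). For unbounded nonnegative inputs, Jacob and Thiery (2015) conjectured that only power series with nonnegative coefficients have nonnegative unbiased estimators. Our identity falls outside that class, but our concern is its product form, which retains conjugacy, and the number of copies it needs. The last step in the proof of Theorem 3.3 is the classical argument for Cramér's decomposition theorem (Lukacs 1970).

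Section 2 defines weighting rules and our augmentation. Section 3 states the conditions and main results. Section 4 applies them to the JOLTS model, and Section 5 discusses their limits. The proofs and three enabling lemmas are in the Appendix.

## 2 Methods to Account for Sampling Weights

### 2.1 Weighting Rules

Let $Z_1,\dots,Z_N$ be independent with law $P_{\theta_0}$ and density $p_{\theta_0}$. Unit $i$ has inclusion indicator $\delta_i$ and inclusion probability $\pi_i$, and $n=\sum_i\delta_i$. The weights $\tilde w_i\propto1/\pi_i$ are normalized to sum to $n$ over the sample. Under a prior $\Pi$, the pseudo posterior is

$$\Pi^\pi(d\theta)\propto\prod_{i:\delta_i=1}p_\theta(Z_i)^{\tilde w_i}\,\Pi(d\theta).\tag{1}$$

A *weighting rule* is a positive function $L_\theta(z,w)$ with $L_\theta(z,1)=p_\theta(z)$. It defines

$$\Pi^L(d\theta)\propto\prod_{i:\delta_i=1}L_\theta(Z_i,\tilde w_i)\,\Pi(d\theta).\tag{2}$$

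A sampler that weights the complete-data density has the $\theta$-marginal (2) with the *inside rule*,

$$L^{\rm in}_\theta(z,w)=\int p_\theta(z,\psi)^w\,d\psi,\tag{3}$$

where $d\psi$ is the dominating measure on the latent space.

### 2.2 Fractional Replication

Write the likelihood of one unit as $\int\ell\,dG$, where $\ell(\psi)$ is the conditional likelihood and $G$ is the law of $\psi$. A *replication scheme* for $(\ell,w)$ is a sequence of measurable functions $\Phi_r(\psi_1,\dots,\psi_r)\ge0$ such that

$$\sum_{r\ge0}\int\Phi_r\,dG^{\otimes r}=\Big(\int\ell\,dG\Big)^w\tag{4}$$

for every probability measure $G$ with $0<\int\ell\,dG<\infty$. After division by the right side, the terms of (4) give the law of the number of copies, $R$.

If each unit is augmented with its copies, the $\theta$-marginal is exactly (1). The functions $\Phi_r$ do not involve $G$. The parameters of $G$ therefore have the full conditionals of the unweighted model, with the copies as data.

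For integer $w$ we use $w$ copies and $\Phi_w=\prod_j\ell(\psi_j)$. Otherwise let $k=\lceil w\rceil$ and $b=k-w\in(0,1)$. Set $\Phi_r=0$ for $r<k$ and, for $r\ge0$,

$$\Phi_{k+r}=\frac{(b)_r}{r!}\prod_{j<k}\ell(\psi_j)\int_0^{\ell(\psi_k)}(1-b)\,v^{-b}\prod_{j=k+1}^{k+r}\Big(1-\frac{\ell(\psi_j)}{v}\Big)_+dv,\tag{5}$$

where $(b)_r=\Gamma(b+r)/\Gamma(b)$. There are $k-1$ ordinary copies, one copy whose likelihood exceeds a level $v$, and $r$ copies rejected at that level. The rejected copies cancel the excess weight $b$ introduced by rounding up.

## 3 Consistency of Weighting Rules

### 3.1 Sampling Designs

Our negative results need only very simple designs. Let $\omega_i$ be independent uniform variables on $(0,1)$, independent of the $Z_i$. Let $\pi_i=\pi(Z_i,\omega_i)$, where $\pi$ takes finitely many values in $(0,1]$, and include units independently with these probabilities. The populations are the initial segments of one infinite sequence.

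The inclusion probabilities are bounded away from zero, the pairwise probabilities factor, and $n/N\to f=\mathbb E\pi$. These are the three properties that Savitsky and Toth ask of a design. The normalized weights converge to $f/\pi_i$.

Fix an open interval $J\subset(0,\infty)$ containing $1$, which may be arbitrarily short. A *$J$-design* is a design for which $f/\pi$ takes its values in $J$.

We say that $\Pi^L$ *misses* $\theta_0$ if there are a neighborhood $O$ of $\theta_0$ and a constant $c>0$ such that, almost surely under $\theta_0$, $\Pi^L(O)\le e^{-cN}$ for all large $N$. If (2) is improper, we assign mass zero to relatively compact sets.

A rule is *exact* if there are functions $A$ and $c$ such that

$$L_\theta(z,w)=p_\theta(z)^w\,e^{(1-w)A(\theta)}\,c(z,w)\tag{6}$$

for all $\theta$, all $w\in J$ and all $z$ outside a null set.

### 3.2 Main Results

We use the following conditions.

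**(B1)** (Parameter space and prior) The set $\Theta\subset\mathbb R^d$ is open and connected. The prior is a probability measure that charges every nonempty open subset.

**(B2)** (Smooth rule) For $w\in J$, $0<L_\theta(z,w)<\infty$. The score $s_\theta(z,w)=\nabla_\theta\log L_\theta(z,w)$ is measurable in $z$ and continuous in $(\theta,w)$. The supremum of $|s_\theta(z,w)|$ over any compact subset of $\Theta\times J$ is integrable under every $P_{\theta_0}$.

**(B3)** (Gaussian latent layer) We have $z=(x,y)$, where the predictor $x\ne0$ has a law free of $\theta$. Given $x$, the latent variable is $\mathcal N_D(\mu,\Lambda^{-1})$ with $\mu=B'x$, and $d\psi$ is Lebesgue measure. Given $(x,\psi)$, the response has density $\ell_z(\psi)$ with respect to a $\sigma$-finite measure $\nu$. This density is free of $\theta$, and is bounded in $\psi$ for each $z$. Either $\theta=B$ with $\Lambda$ known, or $\theta=(B,\Lambda)$. The only constraint is that $\Lambda$ is positive definite.

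**(B4)** (Conjugate rule with light tails) For each $(z,w,\Lambda)$ there is a measure $Q$ on pairs $(h,S)$, with $h\in\mathbb R^D$ and $S$ positive semidefinite, such that for all $B$,

$$L_\theta(z,w)=\int\exp\big(h'\mu-\tfrac12\mu'S\mu\big)\,Q(dh,dS),\tag{7}$$

and

$$\int e^{\tau\,\mathrm{tr}S}\exp\big(h'\mu-\tfrac12\mu'S\mu\big)\,Q(dh,dS)<\infty\quad\text{for all }\tau>0,\ \mu\in\mathbb R^D.\tag{8}$$

Conditions (B1) and (B2) are ordinary regularity conditions. Condition (B3) describes Examples 1, 2 and 4. Equation (7) says that, given its auxiliary variables, a unit contributes a Gaussian factor with precision $S$ to the full conditional of $B$.

Condition (8) holds whenever $S$ is bounded. The inside rule has $S=w\Lambda$, and weighting only the conditional likelihood gives $S=\Lambda$. Condition (B4) also allows any bounded number of copies, bounded nonnegative exponents on their priors, and any replacement for the conditional likelihood that is free of $B$.

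**Theorem 3.1.** *Suppose (B1) and (B2) hold. If $L$ is exact, then almost surely $\Pi^L=\Pi^\pi$ for every sample whose normalized weights lie in $J$. If $L$ is not exact, there is a nonempty open set of values $\theta_0$, each of which $\Pi^L$ misses under some $J$-design.*

A rule therefore cannot be inexact in finite samples and yet consistent under every design. The factor $e^{(1-w)A(\theta)}$ is harmless because the weights sum to $n$. That normalization was introduced to regulate the posterior variance, but for the inside rule it also affects the location.

**Theorem 3.2.** *Suppose $L^{\rm in}$ is positive and finite for $w\in J$. It is exact if and only if there is a function $A$ such that, for almost every $z$, the law of*

$$\log p_\theta(\psi\mid z)+A(\theta),\qquad\psi\sim p_\theta(\cdot\mid z),$$

*does not depend on $\theta$.*

*In particular, assume (B1), and let the latent space be finite, with counting measure and with $p_\theta(z,\psi)$ positive and continuous in $\theta$. Then $L^{\rm in}$ is exact if and only if $p_\theta(\psi\mid z)$ does not depend on $\theta$, for almost every $z$.*

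The criterion depends on how the latent variable is parameterized. Write a Student $t$ model with known degrees of freedom as a gamma scale mixture. The conditional law of the latent precision is gamma, with a fixed shape and a rate that depends jointly on $z$ and $\theta$. The inside rule is exact if $\psi$ is the logarithm of the precision, since the rate then acts as a shift. It is not exact if $\psi$ is the precision itself.

Call the model *Gaussian* if, for almost every $z$, $\ell_z(\psi)$ agrees almost everywhere with a function of the form $\exp(c_z+h_z'\psi-\frac12\psi'H_z\psi)$, with $H_z$ symmetric.

**Theorem 3.3.** *Suppose (B1) and (B3) hold.*

*(a) Suppose the model is not Gaussian, and let $L$ be any rule satisfying (B2) and (B4). Then for every $\theta_0$ outside a closed Lebesgue null subset of $\Theta$, there is a $J$-design under which $\Pi^L$ misses $\theta_0$.*

*(b) Suppose the model is Gaussian. If $\Lambda$ is known, the inside rule is exact. If $\Lambda$ is unknown, it is exact if and only if $H_z$ is the same for almost every $z$.*

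Part (a) shows that no rescaling of the weights on the prior or on the likelihood can repair the sampler. The reason is that a non-Gaussian marginal likelihood has zeros at complex values of $\mu$. An irrational power turns these into branch points, whereas (7) and (8) make $L$ an entire function.

The same argument suggests where to look for an exact method: the number of copies must be random, with tails heavy enough to violate (8). Define

$$p=\int\ell\,dG,\qquad\chi^2=p^{-2}\int\ell^2\,dG-1 .$$

This is the chi-square divergence of the conditional law of $\psi$ from $G$.

**Theorem 3.4.** *Let $\ell\ge0$ be a measurable function on any latent space, and let $w>0$.*

*(a) The construction of Section 2.2 is a replication scheme. For every $G$ with $0<p<\infty$,*

$$\mathbb ER\le\lceil w\rceil+(\lceil w\rceil-w)\,\chi^2.\tag{9}$$

*(b) If $\ell$ is bounded, then $\Pr(R=\lceil w\rceil+r)\le(1-p/\|\ell\|_\infty)^r$ for $r\ge1$.*

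*(c) If $\ell$ is an indicator function, then every replication scheme satisfies $\mathbb ER\ge\lceil w\rceil+(\lceil w\rceil-w)\chi^2$ at every $G$ with $0<p<1$.*

By (c), the bound (9) is the best possible for every $w$ and every value of $\chi^2$. Under (B3) the scheme has the form (7) with $S=R\Lambda$. By (b), the integral in (8) is then finite at each $\mu$ for *some* $\tau>0$. So "all $\tau$" cannot be weakened to "some $\tau$" in Theorem 3.3.

## 4 Application

The JOLTS model is (B3) with $\theta=(B,\Lambda)$ and

$$\ell_z(\psi)=\prod_{d=1}^D\frac{\exp(y_d\psi_d-e^{\psi_d})}{y_d!}.$$

We suppose that $x$ is bounded and includes an intercept. The hierarchical prior of Savitsky and Toth satisfies (B1), and Lemma B.3 verifies (B2) for the inside rule with $J=(0,\infty)$. Theorem 3.3(a) applies, but here we can say much more about the designs that cause failure.

Consider a design with two limiting weights, $w_1<1<w_2$. Put $t_j=1/w_j$. The population share of the over-sampled group must be $\alpha=(1-t_2)/(t_1-t_2)$. A unit belongs to that group with probability $\alpha\eta(Z)$, where $\eta\ge0$ is bounded and $\mathbb E\eta(Z)=1$. Every design with two inclusion probabilities has this form, and it is non-informative when $\eta\equiv1$.

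**Theorem 4.1.** *Fix any $\theta_0$, any such $\eta$ and any $w_2>1$. For all but finitely many of the values $w_1<1$ with $\alpha\sup\eta\le1$, the inside rule misses $\theta_0$.*

We next give an exact sampler. Keep the level $v$ in (5) as an auxiliary variable. A sweep has four steps, of which the last two are omitted for units with integer weights.

1. Update $B$, $\Lambda$ and the hyperparameters as in the unweighted model, with all $\sum_iR_i$ copies as data. In the conditional for $B$ given by Savitsky and Toth, this replaces $\tilde w_i$ by $R_i$ and $\psi_i$ by the average of the copies of unit $i$.
2. Update each ordinary copy under the unweighted conditional $p_\theta(\psi\mid Z_i)$.
3. Update copy $k$ under $\mathcal N_D(\mu_i,\Lambda^{-1})$ restricted to the convex set $\{\ell>v\}$. Update $v$ under the density proportional to $v^{-b}\prod_{j>k}(1-\ell(\psi_j)/v)_+$ on $(0,\ell(\psi_k))$.
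4. Draw proposals from $\mathcal N_D(\mu_i,\Lambda^{-1})$, accepting each with probability $\min(1,\ell/v)$, and stop at the first acceptance. Draw $\beta\sim\mathrm{Beta}(b,1-b)$ and retain each *rejected* proposal independently with probability $\beta$. The retained proposals are the new rejected copies.

Steps 1–3 can be read off from (5), and any kernels that preserve the stated conditionals will do. No step evaluates the marginal likelihood.

**Theorem 4.2.** *Step 4 is an exact draw from the conditional law of the rejected copies. The sampler therefore has an invariant law with $\theta$-marginal (1).*

*Under any design of Section 3.1, for every $\epsilon>0$ there is a neighborhood $O$ of $\theta_0$ such that the following holds almost surely. Uniformly in $\theta\in O$, the expected total number of copies given $\theta$ and the data is $O(n^{1+\epsilon})$. So is the expected total number of proposals in Step 4.*

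### 4.1 Numerical Illustration

Example 2 allows the size of the error to be calculated. Let $\psi\sim\mathcal N(\mu,1)$, $y=1\{\psi>0\}$ and $\mu_0=0$, and let $F$ be the standard normal distribution function. The inside rule is proportional to $F\big((2y-1)\sqrt w\,\mu\big)$.

If units with $y=1$ are four times as likely to be included, they make up $4/5$ of the sample. The limiting weights are $5/8$ and $5/2$. Up to constants, the average log-likelihoods converge to the following strictly concave functions.

| Method | Limiting criterion | Maximizer $\mu$ | Prevalence $F(\mu)$ |
|---|---|---|---|
| Unweighted | $\frac45\log F(\mu)+\frac15\log F(-\mu)$ | $0.84$ | $0.80$ |
| Inside rule | $\frac45\log F(\sqrt{5/8}\,\mu)+\frac15\log F(-\sqrt{5/2}\,\mu)$ | $0.39$ | $0.65$ |
| Fractional replication | $\frac12\log F(\mu)+\frac12\log F(-\mu)$ | $0$ | $0.50$ |

The inside rule removes about half of the selection bias. It would thus look successful in a comparison with the unweighted analysis. At $\mu_0$ we have $\chi^2=1$ and equality in (9), so removing all of the bias takes an average of $1.8$ copies per sampled unit.

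## 5 Discussion

With a Gaussian latent layer, the weight may be moved inside the integral only in Gaussian models, and not in all of those. For other models, conjugacy and consistency can be kept together, but the conditional precision must be random and unbounded. Fractional replication achieves this at the smallest worst-case cost among schemes that work for every latent law.

Our results concern one latent vector for each independently sampled unit. They do not address subsampling within clusters, or random effects shared by a growing number of units. They also concern rules that are functions of the data and the weight. Rounding the weights at random, once, before the analysis is a different procedure, which replaces (1) by a pseudo posterior with noisier weights.

The results show that a sampler differs from (1), and neither use nor establish the consistency of (1) itself. We have not measured the error on the confidential JOLTS data.

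Finally, we bound the number of latent variables in a sweep, but not the mixing time. Units with large $\chi^2$ receive many copies, which may slow the update of $\theta$. Identity (4) can also be applied with $G$ replaced by an importance density $q$ and $\ell$ by $p_\theta(z,\psi)/q(\psi)$. Then (9) holds with the divergence from $q$, at the possible loss of conjugacy. The best balance between the two remains open.

## Appendix A: Proofs of the Theorems

For a design, put $t=\pi/f$, so that $\mathbb Et=1$. Define its *drift* at $\theta_0$ by

$$g=\mathbb E_{\theta_0}\big[t\,s_{\theta_0}(Z,1/t)\big].$$

Lemma B.1 shows that $\Pi^L$ misses $\theta_0$ whenever $g\ne0$. Let $\Theta^*$ be the closure in $\Theta$ of the set of points at which every $J$-design has zero drift. Every point outside $\Theta^*$ is then missed under some $J$-design.

Lemma B.2 provides a null set $\mathcal Z_0$ such that, for each $\theta\in\Theta^*$,

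$$a_\theta(z,w):=\frac{s_\theta(z,w)-w\,s_\theta(z,1)}{1-w}\quad\text{is the same for all }z\notin\mathcal Z_0,\ w\in J\setminus\{1\}.\tag{A.1}$$

### A.1 Proof of Theorem 3.1

If (6) holds, the products in (1) and (2) differ by a factor free of $\theta$, because the terms $1-\tilde w_i$ sum to zero over the sample.

It remains to show that $\Theta^*=\Theta$ implies (6). Fix $z_0\notin\mathcal Z_0$ and $w_0\in J\setminus\{1\}$, and set

$$A(\theta)=\frac{\log L_\theta(z_0,w_0)-w_0\log p_\theta(z_0)}{1-w_0}.$$

By (A.1), the function $\log L_\theta(z,w)-w\log p_\theta(z)-(1-w)A(\theta)$ has zero gradient in $\theta$ for all $z\notin\mathcal Z_0$ and $w\in J$. Since $\Theta$ is connected, it depends only on $(z,w)$. ∎

### A.2 Proof of Theorem 3.2

Let $\psi\sim p_\theta(\cdot\mid z)$. Then

$$L^{\rm in}_\theta(z,w)=p_\theta(z)^w\,\mathbb E\,e^{(w-1)\log p_\theta(\psi\mid z)}.$$

So (6) says that the moment generating function of $\log p_\theta(\psi\mid z)+A(\theta)$ is free of $\theta$ on the interval $J-1$. A moment generating function that is finite near zero determines the law. This proves the first claim.

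Now let there be $K$ classes, and suppose the law of $W=e^{A(\theta)}p_\theta(\psi\mid z)$ is free of $\theta$. Since $\mathbb E(1/W)=Ke^{-A(\theta)}$, the function $A$ is constant. Each $p_\theta(j\mid z)$ then lies in a finite set that does not depend on $\theta$. By continuity and connectedness it is constant. The converse holds with $A=0$. ∎

### A.3 Proof of Theorem 3.3

For (a), we suppose that $\Theta^*$ has positive Lebesgue measure and show that the model is Gaussian. By Fubini's theorem there is a $\Lambda$ for which the section of $\Theta^*$ in $B$ has positive measure. Fix this $\Lambda$ and an irrational $w\in J$. Write $L_z(\mu)$ and $p_z(\mu)$ for the rule and the likelihood as functions of $\mu$, and $\phi$ for the $\mathcal N_D(0,\Lambda^{-1})$ density.

*Step 1: both functions are entire.* For $\zeta\in\mathbb C^D$ with $|\zeta|\le K$,

$$\big|e^{h'\zeta-\zeta'S\zeta/2}\big|\le\sum_{\mu\in\{-K,K\}^D}\exp\Big(h'\mu-\tfrac12\mu'S\mu+\tfrac12(D+1)K^2\,\mathrm{tr}S\Big).$$

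The right side is $Q$-integrable by (8), so (7) extends to an entire function. The function $p_z(\zeta)=\int\ell_z(\psi)\phi(\psi-\zeta)\,d\psi$ is entire for the same reason. For real vectors $\mu$ and $u$,

$$\int|\phi(\psi-\mu-\mathrm iu)|\,d\psi=e^{u'\Lambda u/2},\qquad|p_z(\mu+\mathrm iu)|\le\|\ell_z\|_\infty\,e^{u'\Lambda u/2}.\tag{A.2}$$

*Step 2: the zeros of $p_z$ do not depend on the response.* For almost every $x$, the section of $\mathcal Z_0$ at $x$ is $\nu$-null. Fix such an $x$, and let $z=(x,y)$ and $\tilde z=(x,\tilde y)$ lie outside $\mathcal Z_0$. The function

$$B\mapsto\log\frac{L_z(B'x)}{L_{\tilde z}(B'x)}-w\log\frac{p_z(B'x)}{p_{\tilde z}(B'x)}$$

is real analytic. By (A.1), its gradient vanishes on a set of positive measure, and hence everywhere. Since $x\ne0$, the vector $B'x$ ranges over $\mathbb R^D$. Thus $L_z/L_{\tilde z}$ is a constant multiple of $(p_z/p_{\tilde z})^w$ on $\mathbb R^D$.

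Given $\zeta=\mu+\mathrm iu$, restrict the four functions to the line $\sigma\mapsto\mu+\sigma u$, $\sigma\in\mathbb C$. The restrictions are entire, and positive for real $\sigma$. With dots denoting derivatives in $\sigma$,

$$\frac{\dot L_z}{L_z}-\frac{\dot L_{\tilde z}}{L_{\tilde z}}=w\Big(\frac{\dot p_z}{p_z}-\frac{\dot p_{\tilde z}}{p_{\tilde z}}\Big).$$

This holds for real $\sigma$, and therefore as an identity of meromorphic functions. The residue of each fraction at $\sigma=\mathrm i$ is an order of vanishing, which is an integer. Since $w$ is irrational, the restrictions of $p_z$ and $p_{\tilde z}$ vanish to the same order there. In particular, $p_z(\zeta)=0$ if and only if $p_{\tilde z}(\zeta)=0$.

*Step 3: there are no zeros.* By (A.2) and Fubini's theorem,

$$\int p_{(x,y)}(\zeta)\,\nu(dy)=\int\phi(\psi-\zeta)\,d\psi=1.$$

If $p_z(\zeta)=0$ for one $z=(x,y)\notin\mathcal Z_0$, Step 2 would make the left side zero. So $p_z$ has no zeros in $\mathbb C^D$.

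*Step 4: conclusion.* We may write $p_z=e^q$ with $q$ entire and real on $\mathbb R^D$. By (A.2), $\mathrm{Re}\,q(\zeta)\le C(1+|\zeta|^2)$. By the Borel–Carathéodory inequality, an entire function of one variable with such a bound is a polynomial of degree at most two. Applying this on each complex line through the origin gives the same conclusion for $q$. Now

$$\int e^{\psi'\Lambda\mu}\,\ell_z(\psi)\phi(\psi)\,d\psi=\exp\big(q(\mu)+\tfrac12\mu'\Lambda\mu\big).$$

The density proportional to $\ell_z\phi$ has a quadratic cumulant generating function, so it is normal. Hence the model is Gaussian, which proves (a).

For (b), the conditional law of $\psi$ is normal with precision $H_z+\Lambda$. Therefore $\log p_\theta(\psi\mid z)$ equals $\frac12\log\det(H_z+\Lambda)$ plus a variable with a fixed law. If $\Lambda$ is known, Theorem 3.2 applies with $A=0$. If $H_z\equiv H$, it applies with $A=-\frac12\log\det(H+\Lambda)$.

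Conversely, suppose $\Lambda$ is unknown and the rule is exact. Then $\log\det(H_z+\Lambda)-\log\det(H_{\tilde z}+\Lambda)$ is constant in $\Lambda$ for $z,\tilde z$ outside a null set. Differentiation gives $(H_z+\Lambda)^{-1}=(H_{\tilde z}+\Lambda)^{-1}$, so $H_z=H_{\tilde z}$. ∎

### A.4 Proof of Theorem 3.4

Parts (a) and (b) are immediate for integer $w$, so in proving them let $b\in(0,1)$. Let $X=\ell(\psi)$ with $\psi\sim G$, and put

$$m(v)=\mathbb E\min(X,v)=\int_0^v\Pr(X>u)\,du,\qquad\kappa(v)=\frac{m(v)}v\in(0,1].$$

The function $m$ increases from $0$ to $p$, the function $\kappa$ is nonincreasing, and $\mathbb E(1-X/v)_+=1-\kappa(v)$. By Tonelli's theorem and the identity $v^{-b}=m(v)^{-b}\kappa(v)^b$,

$$\int\Phi_{k+r}\,dG^{\otimes(k+r)}=p^{k-1}\int_0^\infty(1-b)\,m(v)^{-b}m'(v)\Big[\frac{(b)_r}{r!}\kappa(v)^b\big(1-\kappa(v)\big)^r\Big]dv.\tag{A.3}$$

The bracket is a negative binomial probability and sums to one over $r$. The remaining integral is $p^{1-b}$. The total is $p^{k-b}=p^w$, which proves (4).

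Equation (A.3) also shows that the level $V$ has distribution function $(m/p)^{1-b}$. Given $V$, the count $R-k$ is negative binomial with mean $b\,(1/\kappa(V)-1)$.

Since $(m/p)^{1-b}\ge m/p$, the level is stochastically smaller than a variable with distribution function $m/p$. As $1/\kappa$ is nondecreasing,

$$\mathbb E\frac1{\kappa(V)}\le\frac1p\int_0^\infty v\,\frac{m'(v)}{m(v)}\,dv=\frac1p\int_0^\infty\log\frac p{m(u)}\,du,$$

where we wrote $v=\int_0^vdu$ and used Tonelli's theorem.

Let $\mathbb E^*$ denote expectation under the law $\ell\,dG/p$. Then $m(u)/p=\mathbb E^*\min(1,u/X)$, and Jensen's inequality gives $\log(p/m(u))\le\mathbb E^*\log_+(X/u)$. Since $\int_0^\infty\log_+(X/u)\,du=X$,

$$\mathbb E\frac1{\kappa(V)}\le\frac{\mathbb E^*X}p=1+\chi^2.\tag{A.4}$$

This proves (9).

If $\ell$ is bounded, then $V\le\|\ell\|_\infty$, so $\kappa(V)\ge p/\|\ell\|_\infty$. Because $(b)_r\le r!$, the bracket in (A.3) is at most $(1-\kappa)^r$. This proves (b).

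For (c), let $G_1$ and $G_0$ be $G$ conditioned on $\{\ell=1\}$ and on $\{\ell=0\}$. Apply (4) to $uG_1+(1-u)G_0$ and expand the product measures. This gives constants $c_{ij}\ge0$ with

$$u^w=\sum_{i,j\ge0}c_{ij}\,u^i(1-u)^j,\qquad0<u<1,$$

where the terms with $i+j=r$ come from $\Phi_r$. Each term is at most $u^w$, so letting $u\downarrow0$ shows that $c_{ij}=0$ for $i<w$.

Let $(I_1,I_0)$ take the value $(i,j)$ with probability $c_{ij}p^{i-w}(1-p)^j$. Then $R$ has the law of $I_1+I_0$, and $I_1\ge\lceil w\rceil$. We may assume $\mathbb ER<\infty$. Jensen's inequality gives

$$w\log\frac up=\log\mathbb E\Big[\Big(\frac up\Big)^{I_1}\Big(\frac{1-u}{1-p}\Big)^{I_0}\Big]\ge\mathbb EI_1\,\log\frac up+\mathbb EI_0\,\log\frac{1-u}{1-p}.$$

Equality holds at $u=p$, so the outer expressions have the same derivative there. Hence $\mathbb EI_0=(\mathbb EI_1-w)(1-p)/p$. Since $\chi^2=(1-p)/p$ and $\mathbb EI_1\ge\lceil w\rceil$, part (c) follows. ∎

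### A.5 Proof of Theorem 4.1

Let $\bar\psi(z,t)$ be the mean of the density proportional to $p_{\theta_0}(z,\psi)^{1/t}$, and put

$$M_\eta(t)=\mathbb E\big[\eta(Z)\{\bar\psi(Z,t)-B_0'x\}\big].$$

Write $M_1$ for the case $\eta\equiv1$. The intercept component of $t\,s_{\theta_0}(z,1/t)$ is $\Lambda_0\{\bar\psi(z,t)-B_0'x\}$. The intercept component of the drift is therefore $\Lambda_0\Delta(t_1)$, where

$$\Delta(t_1)=M_1(t_2)+\frac{1-t_2}{t_1-t_2}\big\{M_\eta(t_1)-M_\eta(t_2)\big\}.$$

By Lemma B.3, $\Delta$ is real analytic on $(t_2,\infty)$, and

$$\sqrt{t_1}\,\{\Delta(t_1)-M_1(t_2)\}\to(1-t_2)\,\bar u\ne0\qquad\text{as }t_1\to\infty.$$

Whether or not $M_1(t_2)$ is zero, it follows that $\Delta(t_1)\ne0$ for all large $t_1$. Analyticity then leaves only finitely many zeros in $[1,\infty)$. Lemma B.1 completes the proof. ∎

### A.6 Proof of Theorem 4.2

By (5) and (A.3), given $\theta$ and $v$, the number of rejected copies has the negative binomial law in (A.3). Given their number, the copies are independent with law proportional to $(1-\ell/v)_+\,dG$. The proposals rejected in Step 4 have this same law, so only the count needs to be checked.

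Each proposal is accepted with probability $\kappa=\kappa(v)$. The number of rejections is geometric, which is the same as Poisson with mean $E(1-\kappa)/\kappa$ for a standard exponential variable $E$. Thinning replaces $E$ by $\beta E$, which is gamma with shape $b$ and unit scale. This Poisson–gamma mixture is the required negative binomial law.

For the cost, $\ell\le1$ implies $1+\chi^2\le1/p_\theta(z)$. Also $\sum\lceil\tilde w_i\rceil\le2n$. By (9) and (A.4), both expected totals are at most $2n+\sum_{i\le N}\xi_i$, where $\xi_i=\sup_{\theta\in O}1/p_\theta(Z_i)$.

Put $\rho=1+\epsilon/2$, and let $G_\theta$ be the latent law. Hölder's inequality and $\ell\le1$ give

$$p_{\theta_0}(z)\le p_\theta(z)^{1/\rho}\,\big\|dG_{\theta_0}/dG_\theta\big\|_{L^{\rho/(\rho-1)}(G_\theta)}.$$

The last factor is a Gaussian integral. It is bounded over $\theta\in O$ and bounded $x$ if $O$ is small enough. Thus $\xi_i\le Cp_{\theta_0}(Z_i)^{-\rho}$.

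All moments of $y$ are bounded uniformly in $x$, so $p_{\theta_0}(z)\le C_j(1+|y|)^{-j}$ for every $j$. It follows that

$$\mathbb E\,p_{\theta_0}(Z)^{-\sigma}=\mathbb E\sum_yp_{\theta_0}(x,y)^{1-\sigma}<\infty\qquad\text{for }0<\sigma<1.$$

Hence $\mathbb E\,\xi_1^{1/(1+\epsilon)}<\infty$. By the strong law,

$$\Big(\sum_{i\le N}\xi_i\Big)^{1/(1+\epsilon)}\le\sum_{i\le N}\xi_i^{1/(1+\epsilon)}=O(N)\quad\text{almost surely}.$$

Finally, $n/N\to f>0$. ∎

## Appendix B: Enabling Lemmas

The first lemma turns a nonzero drift into inconsistency. The second extracts a pointwise identity from the vanishing of all drifts. The third supplies the estimates for the Poisson-lognormal model.

**Lemma B.1.** *Suppose (B1) and (B2) hold. If a $J$-design has drift $g\ne0$ at $\theta_0$, then $\Pi^L$ misses $\theta_0$.*

*Proof.* We have $\tilde w_i=c_N/\pi_i$, where $c_N=n/\sum_j(\delta_j/\pi_j)\to f$ almost surely.

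We use the uniform strong law (Jennrich 1969). It states that averages of independent copies of a random continuous function on a compact Euclidean set, with an integrable envelope, converge uniformly and almost surely to their continuous mean. By (B2), it applies to

$$N^{-1}\sum_{i\le N}\delta_i\,s_\theta(Z_i,c/\pi_i)$$

for $(\theta,c)$ in a compact neighborhood of $(\theta_0,f)$. The limit at $(\theta_0,f)$ is $fg$.

Let $\lambda_N(\theta)$ be the logarithm of the product in (2). There is then an $r>0$ such that, almost surely for large $N$,

$$|N^{-1}\nabla\lambda_N(\theta)-fg|\le f|g|/2\qquad\text{whenever }|\theta-\theta_0|\le2r.$$

Let $O$ and $O'$ be the balls of radius $r/12$ around $\theta_0$ and $\theta_0+rg/|g|$. Between the two centers, $\lambda_N$ increases by at least $Nf|g|r/2$. Within each ball it differs from its central value by at most $Nf|g|r/8$. Therefore

$$\Pi^L(O)\le e^{-Nf|g|r/4}/\Pi(O'),$$

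and $\Pi(O')>0$ by (B1). ∎

**Lemma B.2.** *Suppose (B2) holds. Then there is a null set $\mathcal Z_0$ such that (A.1) holds for every $\theta\in\Theta^*$.*

*Proof.* Let $\theta$ be a point at which every $J$-design has zero drift. A design with constant $\pi$ gives $\mathbb E\,s_\theta(Z,1)=0$. For $t\ne1$,

$$t\,s_\theta(z,1/t)-s_\theta(z,1)=(t-1)\,a_\theta(z,1/t).$$

Take $w_1<1<w_2$ in $J$, put $t_j=1/w_j$, and let $E_1,E_2$ be any sets of positive $P_\theta$-probability. Choose $\alpha_1,\alpha_2\in(0,1/2)$ with

$$\alpha_1P_\theta(E_1)(t_1-1)=\alpha_2P_\theta(E_2)(1-t_2)=:\varepsilon .$$

Set $t=t_1$ on $\{Z\in E_1,\ \omega<\alpha_1\}$, set $t=t_2$ on $\{Z\in E_2,\ \omega>1-\alpha_2\}$, and set $t=1$ elsewhere. Then $\mathbb Et=1$, so $\pi=t/t_1$ is a $J$-design with $\pi/f=t$. Its drift is

$$0=\varepsilon\,\big\{\mathbb E[a_\theta(Z,w_1)\mid Z\in E_1]-\mathbb E[a_\theta(Z,w_2)\mid Z\in E_2]\big\}.$$

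Since $E_1$ and $E_2$ are arbitrary, $a_\theta(Z,w_1)$ and $a_\theta(Z,w_2)$ are almost surely equal to one constant vector. Varying one weight at a time shows that this vector does not depend on the weights.

The laws $P_\theta$ have the same null sets, because their densities are positive. Let $\mathcal Z_0$ be the union of the exceptional sets over rational weights and over a countable family of such points $\theta$ that is dense in $\Theta^*$. Continuity of $a_\theta(z,w)$ in $(\theta,w)$ gives the result. ∎

**Lemma B.3.** *In the model of Section 4, the inside rule satisfies (B2) with $J=(0,\infty)$. The function $M_\eta$ is real analytic on $(0,\infty)$. Moreover $M_\eta(t)/\sqrt t\to\bar u$ as $t\to\infty$, where $\bar u\ne0$ is the mean of $\mathcal N_D(0,\Lambda_0^{-1})$ conditioned on the negative orthant.*

*Proof.* Let $\mathbb E_w$ denote expectation under the density proportional to $e^{-wU}$, where

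$$U(\psi)=\sum_d(e^{\psi_d}-y_d\psi_d)+\tfrac12(\psi-\mu)'\Lambda(\psi-\mu).$$

Let $\lambda$ be the smallest eigenvalue of $\Lambda$. Integration by parts gives $\mathbb E_w[\psi'\nabla U]=D/w$. Strong convexity gives

$$\psi'\nabla U(\psi)\ge\psi'\nabla U(0)+\lambda|\psi|^2\ge\frac\lambda2|\psi|^2-\frac{|\nabla U(0)|^2}{2\lambda}.$$

Hence

$$\mathbb E_w|\psi|^2\le\frac{2D}{w\lambda}+\frac{|\mathbf 1-y-\Lambda\mu|^2}{\lambda^2}.\tag{B.1}$$

Gaussian tails allow differentiation under the integral in (3). The score is continuous, and equals $w$ times the $\mathbb E_w$-mean of the Gaussian score, which is quadratic in $\psi$. By (B.1) it is bounded by $C(1+|y|^2)$ on compact sets of $(\theta,w)$. This proves (B2).

Now set $\theta=\theta_0$ and fix $w_0>0$. Let $\hat\psi$ minimize $U$, and put $\bar U=U-U(\hat\psi)$. Convexity gives $(1-\epsilon)\bar U(\hat\psi+u)\ge\bar U(\hat\psi+(1-\epsilon)u)$ for $0<\epsilon<1$. A change of variables then yields

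$$\mathbb E_{w_0}e^{\epsilon w_0\bar U}\le(1-\epsilon)^{-D}.$$

Choose $\epsilon\in(0,1/2)$ with $(1-2\epsilon)^{-D}\le3/2$. For complex $w$ with $|w-w_0|<\epsilon w_0$, consider

$$\frac{\mathbb E_{w_0}\big[\psi\,e^{-(w-w_0)\bar U}\big]}{\mathbb E_{w_0}\big[e^{-(w-w_0)\bar U}\big]},$$

which equals $\bar\psi(z,1/w)$ for real $w$. The denominator is within $1/2$ of $1$. By the Cauchy–Schwarz inequality and (B.1), the numerator has norm at most $C(1+|y|)$. The ratio is thus holomorphic on a disc that does not depend on $z$, with an integrable bound. It follows that $M_\eta$ is analytic.

Lastly, under $\mathbb E_{1/t}$ the variable $u=\psi/\sqrt t$ has density proportional to

$$\exp\Big\{\frac{(y+\Lambda_0\mu)'u}{\sqrt t}-\frac1t\sum_de^{\sqrt t\,u_d}-\tfrac12u'\Lambda_0u\Big\}.$$

For $t\ge1$ this is at most $\exp(|y+\Lambda_0\mu|\,|u|-\frac12u'\Lambda_0u)$. As $t\to\infty$ it converges almost everywhere to $e^{-u'\Lambda_0u/2}$ on the negative orthant and to zero elsewhere. By dominated convergence, $\bar\psi(z,t)/\sqrt t\to\bar u$ for every $z$. By (B.1), $|\bar\psi(z,t)|/\sqrt t\le C(1+|y|)$ for $t\ge1$, so we may take expectations over $Z$. Every coordinate of $\bar u$ is negative, so $\bar u\ne0$. ∎
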